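# Undecidability of Adaptive Regret Bounds in Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the design of adaptive algorithms for unconstrained online linear optimization can be automated, and show that it cannot, even in a fixed dimension. We first consider the mirror descent bound $\psi(w)+\frac12\sum_t\|g_t\|_p^2$, with $\psi$ convex and semialgebraic. Whether some learner achieves it is decidable for $p=2$ and undecidable for every other rational $p$ and for $p=\infty$. In the Euclidean case the problem becomes undecidable again once the bound may depend on the matrix $\sum_t g_tg_t^\top$. For polynomial bounds that also involve $\sum_t g_t$, it is undecidable even up to constant and logarithmic factors. We also exhibit an achievable bound that has no potential function built from polynomials, exponentials and logarithms. As applications, we show that polynomial martingale inequalities, Burkholder's problem for martingale transforms, and the sign of a rank-one convex envelope are undecidable.

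## 1 Introduction

In online linear optimization (OLO), a learner picks $w_t\in\mathbb R^d$ in round $t$, sees a gradient $g_t\in\mathbb R^d$, and pays $\langle g_t,w_t\rangle$. Its regret against a comparator $w$ is $R_T(w)=\sum_{t\le T}\langle g_t,w_t-w\rangle$. An *adaptive* guarantee bounds $R_T(w)$ by a function of $w$ and a few statistics of the gradients. For example, gradient descent with unit step size ensures
$$R_T(w)\le \tfrac12|w|^2+\tfrac12\sum_{t\le T}|g_t|^2. \tag{1}$$

Mhammedi and Koolen (2020) obtain much finer guarantees. Their algorithm FreeGrad adapts to $|w|$ and $\sum_t|g_t|^2$, and Matrix-FreeGrad adapts to the directional variance $\sum_t\langle w,g_t\rangle^2$. They also prove that certain similar-looking bounds are impossible, even up to logarithmic factors.

Each of these results needed its own idea. The FreeGrad potential was verified by computer algebra. In their Appendix A, the authors regret that the verification gives no principle for designing potentials, and report that the obvious matrix analogue fails in dimension two. General theory guarantees a potential whenever a bound is achievable (Foster et al., 2018), but gives no test for when that is.

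For semialgebraic bounds and potentials, *checking* a potential is mechanical, by the theorem of Tarski (1951). It is therefore natural to hope for a procedure that takes a bound and returns either a learner or a lower bound. We show that there is none.

**Contributions.** We prove that, in dimension $56$, no algorithm decides achievability for any of the following classes.

1. Bounds $\psi(w)+\frac12\sum_t\|g_t\|_p^2$ with $\psi$ convex, for any fixed rational or infinite $p\neq2$ (Theorem 3). The case $p=2$ is decidable.
2. Bounds $B(w,\sum_tg_tg_t^\top)$ that are convex in $w$, monotone in the matrix, and within one percent of (1) (Theorem 7). These use the statistics of Matrix-FreeGrad.
3. Bounds $\widetilde O(|w|^2+\Gamma)$, where $\Gamma$ is a positive polynomial in $\sum_t g_t$ and $\sum_tg_tg_t^\top$ (Theorem 9).

The first two results concern exact bounds of the usual shape. The third tolerates logarithmic slack, but its bounds need not be monotone. We also give an achievable bound with no closed-form potential (Theorem 10), and transfer the results to martingale theory and directional convexity (Corollary 12).

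**Related Work.** Foster et al. (2015, 2017, 2018) characterize achievable bounds by martingale inequalities and import the method of Burkholder (1984); see also Beiglböck and Nutz (2014). Srebro et al. (2011) show that mirror descent is nearly minimax optimal, and Gatmiry et al. (2025) compute regularizers that are optimal up to a constant on bounded domains. Zhang et al. (2022) generate potentials from a differential equation. Recent adaptive bounds still rest on individual constructions (Cutkosky and Mhammedi, 2024; Freund et al., 2026; Grand-Clément et al., 2026).

Earlier undecidability and uncomputability results in learning concern hypothesis classes described by programs or by set theory (Ben-David et al., 2019; Caro, 2023; Hasrati and Ben-David, 2023). We know of none for regret bounds in OLO or for martingale inequalities.

We borrow three ideas. Detecting integers with trigonometric functions goes back to Richardson (1968). Reading integers from the extreme cases of symmetric-function inequalities follows Hatami and Norine (2011) and Blekherman et al. (2024). Cyclic configurations for constrained martingales appear in Aumann and Hart (1986).

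**Outline.** Section 2 fixes the setting. Section 3 gives the two constructions. Section 4 rules out approximate, closed-form and proof-based remedies, and Section 5 contains the applications. Longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Setting and Notation

We write $|\cdot|$ for the Euclidean norm, $\Delta$ for increments in time, and $\mathbb N=\{0,1,\dots\}$. Let
$$M_t=-\sum_{s\le t}g_s,\qquad V_t=\sum_{s\le t}g_sg_s^\top,\qquad W_t=\sum_{s\le t}\langle w_s,\Delta M_s\rangle .$$
Here $W_t$ is the learner's wealth, and $R_T(w)=\langle w,M_T\rangle-W_T$. A *learner* is any map from past gradients to $\mathbb R^d$; it need not be computable. A bound is *achievable* if some learner satisfies it for all $T$, all gradient sequences and all $w\in\mathbb R^d$.

A *martingale* has a finite horizon, takes finitely many values, and starts at $0$ unless stated otherwise. If $(M_t)$ is a martingale, then $V_T$ is its quadratic variation and $\mathbb E W_T=0$ for every learner.

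A *semialgebraic* function is given by a first-order formula for its graph, over the ordered field of reals, with rational coefficients. The truth of such formulas is decidable (Tarski, 1951).

We fix $d=56$ unless stated otherwise. The letters $c,C$ denote positive constants that do not depend on the input. The symbol $C_P$ denotes a constant computable from an input polynomial $P$. All three may change from line to line.

### 2.2 Helpful Reductions

The first reduction is the standard Burkholder duality (Beiglböck and Nutz, 2014; Foster et al., 2018). We include its short proof in Appendix A.

**Lemma 1.** *Let $\Phi(m,V)$ be real-valued. Some learner guarantees $W_T\ge\Phi(M_T,V_T)$ on all sequences if and only if $\mathbb E\,\Phi(M_T,V_T)\le0$ for all martingales.*

The second is the nine-unknown form of Hilbert's tenth problem.

**Theorem 2** (Matiyasevich; see Jones, 1982). *No algorithm decides whether a given $P\in\mathbb Z[n_1,\dots,n_9]$ has a zero in $\mathbb N^9$.*

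From now on, a *root* of $P$ means a zero in $\mathbb N^9$.

### 2.3 Outlook

We will turn $P$ into a bound that is achievable exactly when $P$ has no root. The difficulty is that the game contains no integers. Gradients are arbitrary real vectors, and our bounds see neither $T$ nor the order of the rounds. The reachable pairs $(M_T,V_T)$ are dense among all pairs with $V\succeq0$, so *pathwise* polynomial inequalities between them are decidable.

The integers will come from the adversary's optimal play. Suppose that a function $N$ of the state is a martingale. A penalty on $|N_T|^2$ at the end of the game then acts as a penalty on $\sum_t|\Delta N_t|^2$ along the whole path. We choose $N$ so that keeping it at zero forces the adversary to count, and we add a small reward for reaching a root. The main work is to show that an adversary who counts only approximately loses more than it gains.

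## 3 Undecidable Regret Bounds for OLO

### 3.1 Mirror Descent Bounds: Counting with a Staircase

**Theorem 3.** *Fix $p\in[1,\infty]$, rational or infinite. Given a convex semialgebraic $\psi:\mathbb R^d\to\mathbb R$, ask whether*
$$R_T(w)\le\psi(w)+\tfrac12\sum_{t\le T}\|g_t\|_p^2 \tag{2}$$
*is achievable. For $p=2$ this is decidable in every dimension. For $p\ne2$ it is undecidable in dimension $56$.*

Our counter lives in $\mathbb R^6$, whose points we write as $z=(x,y)$ with $x,y\in\mathbb R^3$. Let $\mathcal D=(\mathbb R^3\times0)\cup(0\times\mathbb R^3)$, and let $\delta(z)$ be the distance from $z$ to the diagonal $\mathbb R\mathbf 1$. The *staircase* starts at $0$ and increases $y_1,x_1,y_2,x_2,y_3,x_3$ by one, in this cyclic order. It reaches $n\mathbf 1$ after $6n$ steps.

**Lemma 4.** *There are $C^2$ functions $\Pi,F:\mathbb R^6\to[0,\infty)$ with bounded Hessians, with $\Pi$ semialgebraic and $F(0)=0$, such that:*

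*(a) $\Pi$ is invariant under translations along the diagonal, and vanishes on every step of the staircase prolonged by one unit at both ends;*

*(b) $\nabla^2(F-\Pi)(z)[g,g]\le C\operatorname{dist}(g,\mathcal D)^2$ for all $z,g$;*

*(c) $\operatorname{dist}(x_1,\mathbb Z)^2\le C_0\,(F(z)+\delta(z)^2)$ for all $z$ and some constant $C_0$.*

The proof is in Appendix B. By (b), a martingale that moves one coordinate at a time has $\mathbb EF\le\mathbb E\Pi$. By (c), it cannot reach non-integer points of the diagonal without paying the penalty $\Pi$.

We use nine counters. For $z=(z^1,\dots,z^9)\in\mathbb R^{54}$, let $U(z)=\sum_k(F-\Pi)(z^k)$. Then $U(0)=0$ and
$$\nabla^2U(z)[g,g]\le C\sum_k\operatorname{dist}(g^k,\mathcal D)^2\le C\operatorname{dist}(g,\text{coordinate axes})^2. \tag{3}$$

**Lemma 5.** *From $P$ one can compute a semialgebraic $C^2$ function $\varphi$ on $\mathbb R^{54}$ with $\|\nabla^2\varphi\|\le C$ and the following properties. If $P$ has no root, then $\varphi\le U$. If $P$ has a root, then $\mathbb E\varphi(Z_T)>0$ for some martingale $(Z_t)$ that moves one predetermined coordinate per round.*

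*Proof.* Let $n(z)\in\mathbb R^9$ collect the coordinate $x_1$ of each block. Put
$$H(n)=P(n)^2+\sum_k\min(n_k,0)^4,\qquad Q(z)=H(n(z))+\sum_k\delta(z^k)^2,$$
$$\tau(z)=(\alpha+|z|^2)^{-\alpha},\qquad r=(\tau-Q)_+^3,\qquad \varphi(z)=r(z)-\sum_k\Pi(z^k).$$
Let $L(z)$ be the maximum of $|\nabla H|$ within distance $3/2$ of $n(z)$. Choose the integer $\alpha$ so that, everywhere,
$$\tau\le\tfrac12,\qquad 4C_0L^2\tau\le1,\qquad \|\nabla^2r\|\le1.$$
These conditions hold for large $\alpha$, because the derivatives of $Q$ grow polynomially. They are decidable for each $\alpha$, so a suitable value can be found.

Suppose that $P$ has no root, so that $H\ge1$ on $\mathbb Z^9$. We claim that $Q+\sum_kF(z^k)\ge\tau$. This is clear if $H(n(z))\ge\frac12$. Otherwise $\operatorname{dist}(n(z),\mathbb Z^9)\ge1/(2L)$ by the mean value theorem, and Lemma 4(c) gives the claim. Hence $r\le(\tau-Q)_+\le\sum_kF(z^k)$, which says $\varphi\le U$.

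Suppose that $n$ is a root. Follow the nine staircases in turn to $(n_1\mathbf 1,\dots,n_9\mathbf 1)$. At each step, toss a fair coin: on heads take the step, and on tails take its negative and stop. By Lemma 4(a), $\varphi=r\ge0$ at every endpoint. On the all-heads path $Q=0$, so $r>0$ there. ∎

The next lemma, also proved in Appendix B, is the only place where we use $p\neq2$.

**Lemma 6.** *For $p\ne2$ there are a positive definite quadratic form $q$ on $\mathbb R^{56}$ with algebraic coefficients and linearly independent integer vectors $b_1,\dots,b_{54}$ with the following property. If $\mathcal A=\bigcup_j\mathbb Rb_j$, then $\|g\|_p^2-q(g)$ vanishes on $\mathcal A$ and is at least $c\operatorname{dist}(g,\mathcal A)^2$ everywhere.*

*Proof of Theorem 3.* First let $p=2$. If a learner achieves (2), then the single gradient $g_1=w_1-w$ shows that $\psi(w)\ge\frac12|w-w_1|^2$ for every $w$. Conversely, if this holds for some $w_1$, then gradient descent started at $w_1$ achieves (2). The condition is first-order, hence decidable.

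Now let $p\neq2$. Let $\pi:\mathbb R^{56}\to\mathbb R^{54}$ be a rational linear map that sends $b_j$ to $e_j$. Define
$$\Phi=\tfrac12q+\epsilon\,\varphi\circ\pi,\qquad \Psi=\tfrac12q+\epsilon\,U\circ\pi .$$
Fix a small rational $\epsilon>0$, independent of $P$. Then both functions are strongly convex. Moreover, $\nabla^2\Psi[g,g]\le\|g\|_p^2$ by (3) and Lemma 6.

Let $\psi$ be the Fenchel conjugate of $\Phi$. It is finite, convex and semialgebraic. Maximizing over $w$ shows that (2) is equivalent to
$$W_T\ge\Phi(M_T)-\tfrac12\sum_t\|g_t\|_p^2. \tag{4}$$

If $P$ has no root, then $\Psi\ge\Phi$ and $\Psi(0)=0$. The learner $w_t=\nabla\Psi(M_{t-1})$ therefore satisfies (4), by Taylor's theorem and telescoping.

If $P$ has a root, take $M_t=\sum_jZ_{t,j}b_j$ with $(Z_t)$ from Lemma 5. Its increments lie in $\mathcal A$, so $\mathbb Eq(M_T)=\mathbb E\sum_t\|g_t\|_p^2$. The right side of (4) has mean $\epsilon\,\mathbb E\varphi(Z_T)>0$, while $\mathbb EW_T=0$. So no learner satisfies (4), and Theorem 2 completes the proof. ∎

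### 3.2 Full-Matrix Bounds: Counting with Directional Variance

The Euclidean case of Theorem 3 is easy because the bound is linear in the variance. That changes for the statistics of Matrix-FreeGrad.

**Theorem 7.** *Fix a rational $\gamma\in(0,\frac14)$ and let $s(w,V)=|w|^2+\operatorname{tr}V$. It is undecidable whether $R_T(w)\le B(w,V_T)$ is achievable, given a semialgebraic $B$ that is convex in $w$, is non-decreasing in $V\succeq0$, and satisfies $|B-s/2|\le\gamma s$.*

Here every direction of motion costs the same, so the staircase is of no use. We use instead the matrix $A=mm^\top-V$. Its increment
$$\Delta A_t=M_{t-1}\Delta M_t^\top+\Delta M_tM_{t-1}^\top$$
is linear in $\Delta M_t$, so $A$ is a martingale whenever $M$ is. On a block of six coordinates, define
$$N_2=m_2-A_{11},\quad N_3=m_3-A_{12},\quad N_4=m_4-A_{22},\quad N_5=m_5-A_{13},$$
$$N_6=m_6-A_{15}+\tfrac34A_{14}-\tfrac18A_{23}.$$
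If these vanish throughout a path, then $V_T$ reveals the sums of the *fourth and sixth* powers of the steps of $m_1$. Those sums detect whether all non-zero steps have a given length, and if so, how many steps there are.

We use nine such blocks and two more coordinates, indexed $0$ and $*$. Let $N(m,V)\in\mathbb R^{45}$ collect all the constraints, and let $h=V_{00}$. For a path, put $N_t=N(M_t,V_t)$ and
$$\nu^2=\max_t|N_t|^2+\sum_t|\Delta N_t|^2 .$$

Give coordinate $0$ the weight $\omega_0=1$, and give the coordinates of each block the weights $1,2,3,4,4,5$. *Dilation* by $\lambda$ multiplies coordinate $i$ of a path by $\lambda^{\omega_i}$. It multiplies $N_i$ by the same factor. Call a path *bounded* if $\max_t|M_{t,i}|\le3$ and $V_{T,ii}\le3$ for all $i\ne*$.

**Lemma 8.** *From $P$ one can compute an integer $a\ge8$ and a polynomial $\Theta(V)$, non-negative for $V\succeq0$ and homogeneous of degree $2a$ under dilation, such that:*

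*(a) if $P$ has a root, some martingale has $N_t\equiv0$, $h=1$ and $\Theta(V_T)=0$ on every path;*

*(b) if $P$ has no root, every bounded path satisfies $h^a\le C_P\,(\Theta(V_T)+\nu^2)$.*

Near the origin, the bound of Theorem 7 is $s/2+\epsilon\,(K|N(w,V)|^2+K_0\Theta(V)-h^a)$ for suitable constants. Appendix C contains the proofs of the lemma and the theorem.

**Conclusion.** Both undecidability results persist under the constraint $|g_t|\le1$. The winning adversaries can be given arbitrarily small steps, by subdividing the staircase or by dilating, and the winning learners use no gradient bound. We leave open the Euclidean bounds that depend non-linearly on the single scalar $\operatorname{tr}V_T$.

## 4 Lower Bounds

Regret bounds are usually stated up to constants and logarithms. The next theorem shows that this slack does not restore decidability. It concerns which statistics can replace the variance term in (1). The proof is in Appendix D.

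**Theorem 9.** *From $P$ one can compute a polynomial $\Gamma(m,V)$, at least $1$ whenever $V\succeq0$, such that:*

*(a) If $P$ has no root, there is $K<\infty$ with $\mathbb E|M_T|^2\le K\,\mathbb E\,\Gamma(M_T,V_T)$ for all martingales. Some learner guarantees $R_T(w)\le\frac12|w|^2+\frac K2\Gamma(M_T,V_T)$.*

*(b) If $P$ has a root, no such $K$ exists. Moreover, there are $T$ and $\beta>0$ such that every learner suffers*
$$R_T(w)\ge(\operatorname{tr}V_T)^\beta\,\big(|w|^2+\Gamma(M_T,V_T)\big)$$
*on sequences with arbitrarily large $\operatorname{tr}V_T$, for some $w$ with $|w|\le\operatorname{tr}V_T$.*

Part (b) holds even if the learner is told a bound on the gradient norms in advance, so hints do not help.

One might still hope that every achievable bound has a potential of a familiar form. Call $\Psi(m,v)$, with $v\ge0$ scalar, a *potential* for (2) if $\Psi(0,0)\le0$, if $\Psi(m,v)\ge\psi^*(m)-v/2$, and if each $(m,v)$ admits a vector $w$ with
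$$\Psi(m+\xi,v+\|\xi\|_p^2)\le\Psi(m,v)+\langle w,\xi\rangle\quad\text{for all }\xi .$$

An expansion of the real field is *o-minimal* if every subset of $\mathbb R$ definable in it is a finite union of points and intervals. One such structure contains all functions built from polynomials, $\exp$, $\ln$, the Gaussian distribution function, case distinctions, inverses, infima and suprema (Wilkie, 1999). This includes the potentials of FreeGrad and Matrix-FreeGrad.

**Theorem 10.** *For each $p\neq2$ as in Theorem 3, there is an achievable bound (2), with $\psi$ convex and semialgebraic, that has no potential definable in any o-minimal expansion of the real field.*

*Proof.* Use the bound constructed for $P=2n_1-1$, which has no root. Given a potential $\Psi$, put
$$f(m,v)=\Psi(m,v)-q(m)/2+v/2\ \ge\ \epsilon\,\varphi(\pi m).$$
The mean of $f$ cannot increase along a martingale with increments in $\mathcal A$. Let $m(t)=t(b_1+\dots+b_6)$, so that the first counter is at $t\mathbf 1$ and the others are at zero.

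For $t\in\mathbb N$, the coin-tossing martingale of Lemma 5 reaches $m(t)$ from $0$ with positive probability, and $f\ge0$ at all its endpoints. Since $f(0,0)\le0$, we get $f(m(t),v)=0$ for some $v$.

For $t\in\mathbb N+\frac12$, start at $m(t)$ and descend the translated staircase in the same way to $m(\frac12)$. There $Q=0$ and $r>0$. Hence $f(m(t),v)>0$ for every $v$.

So the set $\{t:\exists v\ f(m(t),v)=0\}$ has infinitely many connected components. ∎

Allowing more general certificates does not help either.

**Corollary 11.** *For each of the three classes above, the achievable bounds are not computably enumerable. Hence every sound, computably axiomatized theory fails to prove the achievability of some achievable bound.*

*Proof.* The polynomials with a root are enumerable. By Theorem 2, those without one are not. ∎

In particular, no hierarchy of mechanically checkable certificates, such as sum-of-squares certificates for potentials, captures all achievable bounds.

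## 5 Application to Martingale Inequalities and Directional Convexity

A function on matrices is *rank-one convex* if it is convex along every line whose direction has rank one. The envelope $f^{\mathrm{rc}}$ is the supremum of the rank-one convex minorants of $f$. Matoušek and Plecháč (1998) give an algorithm for the related problem of computing the separately convex hull of a finite set.

**Corollary 12.** *The following questions are undecidable.*

*(i) Given a polynomial $\Gamma$ as in Theorem 9, is there $K<\infty$ with $\mathbb E|M_T|^2\le K\,\mathbb E\,\Gamma(M_T,V_T)$ for all martingales in $\mathbb R^{56}$?*

*(ii) Given a semialgebraic $C^2$ function $f$, is $\mathbb Ef(X_T,Y_T)\le0$ whenever $X$ is a martingale in $\mathbb R^{27}$ and $Y$ is its transform by predictable signs?*

*(iii) Given a semialgebraic $C^2$ function $f$ on $54\times54$ matrices, is $f^{\mathrm{rc}}(0)\ge0$?*

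*Proof.* Part (i) is contained in Theorem 9.

For (ii), group the $27$ $x$-coordinates and the $27$ $y$-coordinates of Lemma 5, and let $f(X,Y)=\varphi(\frac{X+Y}2,\frac{X-Y}2)$. A sign transform corresponds to a martingale that, given the past, moves only $x$ or only $y$. By (3), $U$ is concave in $x$ and in $y$. So $\mathbb Ef\le U(0)=0$ if $P$ has no root. Otherwise the martingale of Lemma 5 is a counterexample.

For (iii), let $f(A)=K|A_{\mathrm{off}}|^2-\varphi(\operatorname{diag}A)$, where $|A_{\mathrm{off}}|^2$ is the sum of the squared off-diagonal entries. Let $uv^\top$ have diagonal $g$, and let $|g_i|$ be maximal. Then
$$\sum_{j\ne i}g_j^2\le\sum_{j\ne i}|u_iv_j|\,|u_jv_i|\le\tfrac12|(uv^\top)_{\mathrm{off}}|^2 .$$
By (3), the function $K|A_{\mathrm{off}}|^2-U(\operatorname{diag}A)$ is therefore rank-one convex for a large constant $K$. If $P$ has no root, it is a minorant of $f$ that vanishes at $0$. If $P$ has a root, Jensen's inequality gives $f^{\mathrm{rc}}(0)\le-\mathbb E\varphi(Z_T)<0$. ∎

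## Appendix A. Proof of Lemma 1

Necessity follows from $\mathbb EW_T=0$. For sufficiency, let $\Psi(m,V)=\sup\mathbb E\,\Phi(m+M_T,V+V_T)$, the supremum being over all martingales. Then $\Psi\ge\Phi$ and $\Psi(0,0)\le0$.

Suppose that $\Psi(m,V)<\infty$, and put $f(\xi)=\Psi(m+\xi,V+\xi\xi^\top)$. Concatenating martingales gives $\mathbb Ef(\xi)\le\Psi(m,V)$ for every finitely supported $\xi$ with mean zero. So the concave envelope of $f$ is at most $\Psi(m,V)$ at $0$ and is nowhere $-\infty$. It is therefore finite everywhere and has a supergradient $w$ at $0$. This gives $f(\xi)\le\Psi(m,V)+\langle w,\xi\rangle$ for all $\xi$. A learner that always plays this $w$ has $W_t\ge\Psi(M_t,V_t)$ by induction. ∎

## Appendix B. Proofs for Section 3.1

### B.1 Proof of Lemma 4

Indices $j$ are taken modulo $3$. Define
$$u=(x_1-x_2,\ x_2-x_3,\ x_3-x_1+1),\qquad v=(y_3-y_1+1,\ y_1-y_2,\ y_2-y_3).$$
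Each of these vectors sums to $1$. Let $N\in\mathbb R^4$ have the entries
$$u_1v_1,\qquad u_2v_2,\qquad u_3v_3,\qquad \sum_jv_j(x_j-y_3).$$
Then $N$ is invariant under translations along the diagonal. Its last entry equals $\sum_jv_jx_j-y_3$, so $N$ is affine in $x$ for fixed $y$, and in $y$ for fixed $x$.

At the first six vertices of the staircase, $(u,v)$ equals
$$(e_3,e_1),\ (e_3,e_2),\ (e_1,e_2),\ (e_1,e_3),\ (e_2,e_3),\ (e_2,e_1),$$
and $x_j=y_3$ whenever $v=e_j$. So $N$ vanishes at all vertices, and hence on the whole line through each step.

Let $\zeta_j=e^{2\pi\mathrm ix_j}$, so that $|\zeta_j-\zeta_{j+1}|\le2\pi|u_j|$. Put
$$S=\sum_jv_j\zeta_j-1,\qquad J=(N,\operatorname{Re}S,\operatorname{Im}S).$$
On $\{\delta\le6\}$, the function $J$ and its first two derivatives are bounded, by periodicity along the diagonal. Steps 1 and 2 take place in this set. Fix a unit vector $\xi\in\mathcal D$ and write $\eta=|\partial_\xi N|$.

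**Step 1: $|\partial_\xi J|+|\partial_\xi^2J|\le C\eta$.** Since $\partial^2_\xi N=0$, only $S$ needs an argument.

Suppose that $\xi$ moves $x$. Then $|v_k(\xi_k-\xi_{k+1})|\le\eta$ for every $k$, and $|\sum_kv_k\xi_k|\le\eta$. Pick $j$ with $|v_j|\ge\frac13$. Then $|\xi_{j+1}-\xi_j|\le3\eta$ and $|v_{j+2}(\xi_{j+2}-\xi_j)|\le\eta$. Thus $v_k(\xi_k-\xi_j)=O(\eta)$ for every $k$. Summing over $k$ gives $\xi_j=O(\eta)$, and then $v_k\xi_k=O(\eta)$ for every $k$. This bounds
$$\partial_\xi S=2\pi\mathrm i\sum_kv_k\xi_k\zeta_k\qquad\text{and}\qquad\partial^2_\xi S=-4\pi^2\sum_kv_k\xi_k^2\zeta_k .$$

Suppose that $\xi$ moves $y$, and let $v'=\partial_\xi v$. Then $\sum_kv'_k=0$, $|u_kv'_k|\le\eta$ and $\partial_\xi^2S=0$. Pick $j$ with $|u_j|\ge\frac13$, so that $|v'_j|\le3\eta$. Then
$$\partial_\xi S=v'_j(\zeta_j-\zeta_{j+2})+v'_{j+1}(\zeta_{j+1}-\zeta_{j+2})=O(\eta).$$

**Step 2: the local inequality.** Let $\theta=37-\delta^2\ge1$. The squared distance from $\xi$ to the diagonal is at least $\frac12$, so $\partial^2_\xi\theta\le-1$. By Step 1,
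$$\partial_\xi^2(\theta|J|^2)\le-|J|^2+C\eta|J|+C\eta^2\le-\tfrac12|J|^2+C\eta^2 .$$
Also $\partial^2_\xi|N|^2=2\eta^2$. So for a large integer $K$, the function $U_0=\theta|J|^2-K|N|^2$ satisfies
$$\partial_\xi^2U_0\le-\tfrac12(|J|^2+\eta^2).$$
Every term of a mixed derivative $\partial_{g'}\partial_\xi U_0$ contains an entry of $J$ or of $\partial_\xi J$ as a factor. Hence, for $g=t\xi+g'$,
$$\nabla^2U_0[g,g]\le-\tfrac{t^2}2(|J|^2+\eta^2)+C|t|(|J|+\eta)|g'|+C|g'|^2\le C|g'|^2. \tag{5}$$
Taking $t\xi$ to be the point of $\mathcal D$ nearest to $g$ gives the inequality of (b) for $U_0$.

**Step 3: cutting off.** Let $\chi:[0,\infty)\to[0,1]$ be $C^2$ and piecewise polynomial, with $\chi=1$ on $[0,5]$ and $\chi=0$ on $[6,\infty)$. Define $b$ by $b(0)=b'(0)=0$ and $b''(t)=(2-|t-5|)_+$. Then $b(\delta)$ is convex and $C^2$, has bounded Hessian, and vanishes for $\delta\le3$. It satisfies $\partial_\xi^2\,b(\delta)\ge c$ for $5\le\delta\le6$. Put
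$$F=\chi(\delta)\,\theta\,|J|^2,\qquad \Pi=K\chi(\delta)|N|^2+K'b(\delta).$$
We check (b) in three regions.

- For $\delta\le5$, we have $F-\Pi=U_0-K'b(\delta)$, so (5) applies.
- For $5\le\delta\le6$, a large integer $K'$ gives $\partial_\xi^2(F-\Pi)\le-1$. The Hessian is bounded, so we can complete the square as in (5).
- For $\delta\ge6$, the Hessian is that of the concave function $-K'b(\delta)$.

The prolonged steps of the staircase have $\delta<2$ and $N=0$, which gives (a). Also $F(0)=0$, since $J(0)=0$.

Part (c) is trivial for $\delta\ge1$. For $\delta<1$ we have $v=e_1+O(\delta)$, so $S=\zeta_1-1+O(\delta)$. It remains to use $F\ge|S|^2$ and $|\zeta_1-1|\ge4\operatorname{dist}(x_1,\mathbb Z)$. ∎

### B.2 Proof of Lemma 6

We first find $c_p>0$ and a finite union of lines $\mathcal S$ such that $\|g\|_p^2-c_p|g|^2$ vanishes on $\mathcal S$ and is at least $c\operatorname{dist}(g,\mathcal S)^2$ everywhere.

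For $p<2$, take $c_p=1$ and the coordinate axes. If $|g|=1$, then $\|g\|_p^p\ge\|g\|_\infty^{p-2}$. Hence
$$\|g\|_p^2\ge1+\tfrac{2-p}p\,(1-\|g\|_\infty^2)=1+\tfrac{2-p}p\operatorname{dist}(g,\mathcal S)^2 .$$

For $p>2$, take $c_p=d^{2/p-1}$ and the lines through the sign vectors. Normalize to $|g|^2=d$. For finite $p$ and $t\in[0,d]$, we have $t^{p/2}\ge1+\frac p2(t-1)+c(t-1)^2$. Averaging over $t=g_i^2$ and taking the power $2/p$ gives
$$d^{-2/p}\|g\|_p^2\ge1+c\sum_i(g_i^2-1)^2\ge1+c\sum_i(|g_i|-1)^2\ge 1+c\operatorname{dist}(g,\mathcal S)^2 .$$
The left side increases with $p$, so this also covers $p=\infty$.

For $j\le54$, let $b_j=e_j$ if $p<2$, and $b_j=\mathbf 1-2e_j$ if $p>2$. These vectors are independent. Their span $\mathcal H$ contains no other line of $\mathcal S$. Indeed, for $p>2$, if $\sum_j\lambda_jb_j$ is a sign vector with last coordinate $1$, then $\sum_j\lambda_j=1$ and each $\lambda_j\in\{0,1\}$.

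The other lines of $\mathcal S$ therefore make positive angles with $\mathcal H$, and so
$$\operatorname{dist}(g,\mathcal A)\le C\,(\operatorname{dist}(g,\mathcal S)+\operatorname{dist}(g,\mathcal H)).$$
Take $q(g)=c_p|g|^2-\frac{c_p}2\operatorname{dist}(g,\mathcal H)^2$. ∎

## Appendix C. Proofs for Section 3.2

### C.1 Proof of Lemma 8

**Step 1: reading higher moments from $V$.** Work in one block of a bounded path. Let $m=M_{t-1}$, write $(X,Y,Z)=(m_1,m_2,m_3)$, and put $y_t=(\Delta M_{t,1})^2$. Solving the equations for $\Delta N_2,\dots,\Delta N_6$ in order gives
$$\Delta M_{t,j}=f_j\,\Delta M_{t,1}+O(|\Delta N_t|), \tag{6}$$
where
$$f_1=1,\quad f_2=2X,\quad f_3=Y+2X^2,\quad f_4=4XY,\quad f_5=Z+XY+2X^3,$$
$$f_6=m_5-\tfrac34m_4+\tfrac54XZ-\tfrac74X^2Y+2X^4+\tfrac18Y^2 .$$
Define the linear forms
$$E_1=V_{11},\qquad E_2=\tfrac34V_{22}-V_{13},\qquad E_3=V_{16}+\tfrac58V_{33}-\tfrac98V_{25}+\tfrac3{16}V_{24}.$$
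Direct expansion gives two identities, in which all quantities are taken at time $t-1$:
$$\tfrac34f_2^2-f_3=X^2-Y=E_1-N_2,$$
$$f_6+\tfrac58f_3^2-\tfrac98f_2f_5+\tfrac3{16}f_2f_4=\tfrac34(Y^2-m_4)-(XZ-m_5)=E_2+N_5-\tfrac34N_4 .$$
Together with (6), they imply, for $j=1,2$,
$$E_{j+1}(V_t)-E_{j+1}(V_{t-1})=E_j(V_{t-1})\,y_t+O\big(|N_{t-1}|y_t+|\Delta N_t||\Delta M_t|\big).$$
Here $\Delta M_t$ is restricted to the block. By Cauchy–Schwarz, the errors sum to $O(\nu)$. Without them, this is the recursion for the elementary symmetric polynomials of $y_1,\dots,y_t$. So $E_j(V_t)$ equals the $j$-th of these polynomials up to $O(\nu)$, for all $t$ and $j\le3$.

Now put
$$D=(E_1^3-3E_1E_2+3E_3)-2h(E_1^2-2E_2)+h^2E_1,\qquad D^\star=\sum_ty_t(y_t-h)^2,$$
with $h$ and the $E_j$ evaluated at time $T$. Newton's identities give
$$|D-D^\star|\le C\nu. \tag{7}$$
If all steps satisfy (6) with no error, then $N_t\equiv0$ and the same computation gives $D=D^\star$, whether or not the path is bounded.

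**Step 2: the polynomial.** Let $q_k$, $D_k$ and $D_k^\star$ be the values of $E_1$, $D$ and $D^\star$ in block $k$. Let $\kappa=\deg P$, $\widetilde P(q,h)=h^\kappa P(q/h)$ and $\sigma=h+\sum_kq_k$. Define
$$a=4\kappa+8,\qquad \Theta=\sigma^{2\kappa+8}\widetilde P(q,h)^2+\sigma^{4\kappa+2}\sum_kD_k^2 .$$
Under dilation, $h$ has degree $2$ and $E_j$ has degree $2j$. So $\Theta$ has degree $2a$.

For (a), let $n$ be a root. Make one step $\pm1$ in coordinate $0$. Then make $n_k$ steps $\pm(f_1,\dots,f_6)$ in block $k$, for each $k$. All signs are fair and independent. On every path, $N_t\equiv0$, $h=1$, $q=n$ and $D_k=0$.

**Step 3: the rootless case.** Let $\Theta^\star$ be $\Theta$ with $D_k^\star$ in place of $D_k$. By (7), it suffices to show $h^a\le C_P\Theta^\star$. By homogeneity, we may assume $\sigma=1$ and $h>0$. Then $0\le D_k^\star\le1$.

In block $k$, the values $y_t\le h/2$ sum to at most $4D_k^\star/h^2$. There are at most $2/h$ other values, and they satisfy $\sum(y_t-h)^2\le2D_k^\star/h$. By Cauchy–Schwarz, the integer $n_k\in\mathbb N$ nearest to $q_k/h$ therefore satisfies
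$$|q_k-n_kh|\le\frac{4D_k^\star}{h^2}+\frac{2\sqrt{D_k^\star}}h\le\frac{6\sqrt{D_k^\star}}{h^2}.$$
Since $|P(n)|\ge1$ and $\widetilde P$ is $C_P$-Lipschitz on $[0,2]^{10}$,
$$h^\kappa\le|\widetilde P(nh,h)|\le|\widetilde P(q,h)|+C_Ph^{-2}\sum_k\sqrt{D_k^\star}.$$
Multiply by $h^2\le1$, take fourth powers, and use $|\widetilde P(q,h)|\le C_P$. This gives $h^a\le C_P\Theta^\star$. ∎

### C.2 Proof of Theorem 7

**The bound.** Let $K_0$ be the constant of Lemma 8(b), and let $K\ge1$ be an integer chosen below. Put
$$b_1(w,V)=\epsilon\,\big(K|N(w,V)|^2+K_0\Theta(V)-h^a\big).$$
The bracket is a polynomial that is $O(s)$ on $\{s\le3\}$. We can therefore compute a rational $\epsilon>0$ with $\epsilon K\le\gamma$ such that, on this set, $|b_1|\le\gamma s/6$ and $s/2+b_1$ is convex in $w$ and non-decreasing in $V$. Define $B=s/2+b$, where
$$b=\begin{cases}\max\{b_1,\ \gamma(s-1)\},&s\le3,\\ \gamma(s-1),&s\ge2.\end{cases}$$
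The two formulas agree on their overlap. Convexity and monotonicity hold locally, hence globally, and $|b|\le\gamma s$. Also $b=b_1$ on $\{s\le\frac12\}$.

The bound $B$ is equivalent to $W_T\ge\frac12|M_T|^2-\frac12\operatorname{tr}V_T-\hat b(M_T,V_T)$, where
$$\hat b(m,V)=\inf_w\big\{\tfrac12|w-m|^2+b(w,V)\big\}.$$
By Lemma 1, it is achievable if and only if $\mathbb E\,\hat b(M_T,V_T)\ge0$ for all martingales.

If $P$ has a root, dilate the martingale of Lemma 8(a) until $s(M_T,V_T)\le\frac12$ on every path. Then $\hat b\le b_1=-\epsilon h^a<0$, so $B$ is not achievable.

From now on, suppose that $P$ has no root. Let
$$\rho(V)=(h^a-K_0\Theta)_+\,\mathbf 1\{\operatorname{tr}V\le3\},\qquad \Omega(m,V)=\sqrt{1+|N(m,V)|^2}-1+(|m|-2)_+^2 .$$

**Claim 1: $\hat b\ge c\,\epsilon K\Omega-\epsilon\rho$.** Put $b_0=b+\epsilon\rho$. At $(w,V)$, we have $b_0\ge\epsilon K|N|^2$ if $s\le3$, and $b_0\ge\epsilon K(s-1)$ if $s>3$. Since $\epsilon K\le1$, it suffices to prove
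$$\Omega(m,V)\le C\Big(|w-m|^2+\frac{b_0(w,V)}{\epsilon K}\Big).$$
If $s(w,V)\le3$ and $|w-m|\le1$, use $|N(m,V)|\le|N(w,V)|+C|w-m|$ and $(|m|-2)_+\le|w-m|$. Otherwise the bracket is at least $c\,(1+s(w,V)+|w-m|^2)$, and $\Omega(m,V)\le C(1+s(m,V))$ gives the result.

**Claim 2: $\mathbb E\rho(V_T)\le C_P\,\mathbb E\,\Omega(M_T,V_T)$ for every martingale.** Let $\tau$ be the first time at which $|M_t|>3$ or $\operatorname{tr}V_t>3$, and let $\tau=T$ if there is no such time. The process $\Omega_t=\Omega(M_t,V_t)$ is a convex function of the martingale $(M_t,N_t)$. Hence $\mathbb E\Omega_\tau\le\mathbb E\Omega_T$.

Before time $\tau$ the state is bounded, and $\Delta N_\tau$ is linear in $\Delta M_\tau$. So $|N_\tau|\le C(1+|M_\tau|)$. Treating $|M_\tau|\le3$ and $|M_\tau|>3$ separately gives $|N_\tau|^2\le C\Omega_\tau$. By Doob's inequality, the value $\nu_\tau$ of $\nu$ on the stopped path satisfies
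$$\mathbb E\nu_\tau^2\le5\,\mathbb E|N_\tau|^2\le C\,\mathbb E\Omega_T .$$

Suppose that $\operatorname{tr}V_T\le3$. If $|M_t|\le3$ throughout, then $\rho(V_T)\le K_0\nu_\tau^2$ by Lemma 8(b). If not, then $\Omega_\tau\ge1$ and $\rho(V_T)\le3^a\Omega_\tau$. Taking expectations proves the claim.

Choose $K\ge C_P/c$, with the constants of the two claims. Then $\mathbb E\hat b\ge0$, so $B$ is achievable. ∎

## Appendix D. Proof of Theorem 9

We use the inequalities of Doob and Burkholder (Burkholder, 1973). They state that for a real martingale and $r>1$, the quantities $\mathbb E\max_t|M_t|^r$, $\mathbb E|M_T|^r$ and $\mathbb EV_T^{r/2}$ agree up to factors that depend only on $r$. In this appendix, $\lesssim$ hides factors that depend only on $P$.

For $i\neq*$, let $j_i$ be the largest integer with $\omega_ij_i<3a$. Then $6a-10\le2\omega_ij_i\le6a-2$. Let $\mu=6(6a-11)$ and
$$\Gamma=1+\Theta^3+|N|^\mu+\sum_{i\ne*}V_{ii}^{\,j_i}+(V_{**}-h^{3a})^2 .$$

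**(a)** For any path, let $\Lambda$ be the maximum of $1$ and of all the numbers $|M_{t,i}|^{1/\omega_i}$ and $V_{T,ii}^{1/(2\omega_i)}$ with $i\neq*$. Dilation by $1/\Lambda$ makes the path bounded. It divides $\nu$ by at least $\Lambda^2$, because every constraint has weight at least $2$. Lemma 8(b) thus gives
$$h^a\lesssim\Theta+\Lambda^{2a-4}\nu^2 .$$
Cubing and applying Young's inequality yields
$$h^{3a}\lesssim\Theta^3+\Lambda^{6a-12}\nu^6\le\Theta^3+\Lambda^{6a-11}+\nu^\mu .$$
For a martingale, the quoted inequalities give $\mathbb E\nu^\mu\lesssim\mathbb E|N_T|^\mu$ and
$$\mathbb E\Lambda^{6a-11}\lesssim1+\sum_{i\ne*}\mathbb EV_{T,ii}^{(6a-11)/(2\omega_i)}\lesssim1+\sum_{i\ne*}\mathbb EV_{T,ii}^{\,j_i}.$$
Hence $\mathbb Eh^{3a}\lesssim\mathbb E\Gamma$. Since $\operatorname{tr}V\lesssim h^{3a}+\Gamma$, we obtain $\mathbb E|M_T|^2=\mathbb E\operatorname{tr}V_T\le K\,\mathbb E\Gamma$ for some finite $K$.

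By Lemma 1, some learner guarantees $W_T\ge\frac12|M_T|^2-\frac K2\Gamma$. Its regret is at most $\frac12|w|^2+\frac K2\Gamma$.

**(b)** Dilate the martingale of Lemma 8(a) by $\lambda\ge1$, and append one fair step $\pm\lambda^{3a}$ in coordinate $*$. The horizon $T$ does not depend on $\lambda$. On every path, $N_T=0$, $\Theta=0$ and $V_{**}=h^{3a}$. Consequently
$$\Gamma\lesssim\lambda^{6a-2},\qquad |M_T|\ge\lambda^{3a},\qquad \lambda^{6a}\le\operatorname{tr}V_T\lesssim\lambda^{6a}.$$
Letting $\lambda\to\infty$ shows that no finite $K$ exists.

Against any learner, some path has $W_T\le0$. On that path, the comparator $w=\lambda^{3a-1}M_T/|M_T|$ satisfies
$$R_T(w)\ge\lambda^{6a-1}\gtrsim\lambda\,(|w|^2+\Gamma).$$
For large $\lambda$, this proves the claim with $\beta=1/(7a)$. ∎
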